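# A Short Proof of Automata Behavior in Recurrent Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frasconi, Gori, Maggini and Soda showed that, under explicit weight constraints, the state of a Recurrent Radial Basis Function network (R²BF) stays near the vertices of the boolean hypercube on strings of any length. This note proves their theorem, with the same constraints, from a single chain of inequalities that serves both kinds of neuron. The chain shows that a neuron can output an intermediate value only if it has received one, so there can be no first intermediate value. The proof does not need to know which boolean function any neuron computes.

**Keywords:** Automata, invariant sets, radial basis functions, recurrent networks, weight constraints

## 1. Introduction

A recurrent network with smooth neurons represents bits only approximately. Since the approximations are fed back, a network that imitates an automaton on short strings may fail on long ones. Frasconi et al. (1996) gave weight constraints that rule out this failure for R²BF networks. Their main result, Theorem 3, says that if every state neuron starts "low" or "high", then every state neuron is low or high at all later times.

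Their proof goes through boolean logic. It defines a quantization map and boolean-like gates. It then shows that a sigmoidal neuron is an OR gate, with one case for each truth value. The two corresponding cases for a Gaussian unit, which computes a minterm, are left to the reader. An induction combines the two gate theorems.

The proof given here needs neither gate theorem and has no division into low and high cases. It starts from the observation that, on the unit cube, a sigmoidal neuron with positive weights is itself a radial unit: its center is the origin and its norm is a weighted $\ell^1$ norm. The two families of weight constraints then become the same condition. Under this condition, whenever a neuron's output is intermediate, so is the input coordinate farthest from its center.

Section 2 discusses earlier work, and section 3 specifies the network and the constraints. Section 4.1 contains the whole proof. Section 4.2 derives the automaton and recovers the gate descriptions as by-products.

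## 2. Related Work

Several ideas used below are well established. The requirement that valid logic levels at the inputs of a device produce a valid level at its output is the *static discipline* of digital design (Ward & Halstead, 1990). Lemma 1 states this property in contrapositive form. Relations between sigmoidal and radial units were studied by Maruyama et al. (1992), and neurons based on non-Euclidean distances are surveyed by Duch & Jankowski (1999).

### 2.1. Stable encodings of automata

Omlin & Giles (1996) encoded automata in second-order sigmoidal networks by a worst-case analysis. Šíma (1997) gave stable analog simulations of discrete networks. Carrasco et al. (2000) replaced fixed-point analyses by simple bounds that hold for a wide class of increasing activation functions. Šorel & Šíma (2004) implemented automata robustly with RBF units based on the maximum norm.

These works construct weights for a given discrete machine in other architectures. The theorem considered here concerns every R²BF network in a prescribed weight domain. The closest earlier argument, and the simplest proof of this theorem that I know, is the original one of Frasconi et al. (1996). The vectors $\mathbf 1$ and $e_k$ used below correspond to their two worst cases: all inputs active, and only one input active. The contribution of this note is to join these comparisons in one chain, common to both layers, that yields invariance directly.

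The association of automaton states with regions of the network state space is treated in general by Casey (1996). Dankowiakowski & Ronca (2025) use connected components for this purpose, and Corollary 1 is an instance of that idea.

## 3. Recurrent Radial Basis Functions

Fix a threshold $0<\rho\le 1/2$ (Note 1), and call
$$G=[\rho,\,1-\rho]$$
the *gap*. A value in $[0,\rho)$ is *low*, and a value in $(1-\rho,1]$ is *high*. For a network with $n$ state neurons, put
$$\mathcal D=\big([0,1]\setminus G\big)^n .$$

- *Network $\mathcal N$.* At time $t$ the network has a state $X(t)$ and reads a symbol, coded as a vector $U(t)$ of bits. First, each RBF unit reads some or all of the coordinates of $U(t)$ and $X(t)$. If these form the vector $x=(x_1,\dots,x_m)$, the unit outputs
$$y=\exp\Big(-\frac1{\sigma^2}\sum_{j=1}^m (x_j-c_j)^2\Big). \tag{1}$$
Next, each state neuron reads the outputs $x_1,\dots,x_m$ of the RBF units connected to it, and outputs
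$$y=f\Big(w_0+\sum_{j=1}^m w_jx_j\Big),\qquad f(a)=\frac1{1+e^{-a}}. \tag{2}$$
These last outputs form $X(t+1)$. Every neuron has its own parameters and its own fan-in $m\ge1$ (Note 2). All outputs lie in $[0,1]$.

- *Admissible domain $\Omega_a$.* An RBF unit is *admissible* if its center $c$ lies in $\{0,1\}^m$ and
$$\frac{\rho\sqrt m}{\sqrt{\ln\frac1{1-\rho}}}\ \le\ \sigma\ \le\ \frac{1-\rho}{\sqrt{\ln\frac1\rho}}. \tag{3}$$
A state neuron is *admissible* if $w_1,\dots,w_m>0$ and
$$w_0+\rho\sum_{j=1}^m w_j\le f^{-1}(\rho),\qquad w_0+(1-\rho)w_k\ge f^{-1}(1-\rho)\quad(k=1,\dots,m). \tag{4}$$
The weights of $\mathcal N$ lie in $\Omega_a$ if all these neurons are admissible. Conditions (3) and (4) are constraints (15) and (8) of Frasconi et al. (1996).

The network also has an output neuron, which has no effect on the state.

## 4. R²BF Networks as Automata

### 4.1. The gap is never entered

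**LEMMA 1** *If an admissible neuron has input $x\in[0,1]^m$ and output $y\in G$, then $x_k\in G$ for some $k$.*

**Proof:** Give each state neuron the center $c=0$. For either kind of neuron, put $z_j=|x_j-c_j|$. For nonnegative vectors $v$, let $N(v)=(\sum_j v_j^2)^{1/2}$ for an RBF unit and $N(v)=\sum_j w_jv_j$ for a state neuron.

Solving (1) and (2) for $N(z)$ gives $\sigma\sqrt{\ln(1/y)}$ and $f^{-1}(y)-w_0$, respectively. So the hypotheses read, for every $k$,
$$
\begin{array}{rcccccccl}
\rho\sqrt m&\le&\sigma\sqrt{\ln\frac1{1-\rho}}&\le&N(z)&\le&\sigma\sqrt{\ln\frac1\rho}&\le&1-\rho,\\[2mm]
\rho\sum_j w_j&\le&f^{-1}(\rho)-w_0&\le&N(z)&\le&f^{-1}(1-\rho)-w_0&\le&(1-\rho)w_k .
\end{array}\tag{5}
$$
In each row, the inner inequalities say that $y\in G$, and the outer ones are (3) or (4). Writing $\mathbf 1=(1,\dots,1)$ and $e_k$ for the $k$-th unit vector, both rows give
$$\rho\,N(\mathbf 1)\ \le\ N(z)\ \le\ (1-\rho)\,N(e_k). \tag{6}$$

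Let $z_k$ be a largest coordinate of $z$, so that $z_ke_k\le z\le z_k\mathbf 1$ coordinatewise. Since $N$ is increasing and homogeneous, (6) yields
$$\boxed{\ \rho\ \le\ \frac{N(z)}{N(\mathbf 1)}\ \le\ z_k\ \le\ \frac{N(z)}{N(e_k)}\ \le\ 1-\rho .\ } \tag{7}$$
As $x_k$ equals $z_k$ or $1-z_k$, it lies in $G$. ∎

**THEOREM 1** (Frasconi et al., 1996, Theorem 3) *Let an R²BF network with weights in $\Omega_a$ read any sequence of symbols, starting from $X(0)\in\mathcal D$. Then $X(t)\in\mathcal D$ for every $t$.*

**Proof:** No input bit and no coordinate of $X(0)$ lies in $G$. Suppose that some neuron outputs a value in $G$, and take the first such output in the order of computation. By Lemma 1, an input of that neuron already lay in $G$. This input can only be an earlier output, which is a contradiction. ∎

### 4.2. The associated automaton

Nothing in this subsection is needed for Theorem 1. For a vector with no coordinate in $G$, let $\Gamma$ replace low coordinates by $0$ and high coordinates by $1$.

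**COROLLARY 1** *For each network with weights in $\Omega_a$, there is a next-state function $\delta$ on $\{0,1\}^n$ such that every run starting in $\mathcal D$ satisfies*
$$\Gamma(X(t+1))=\delta\big(\Gamma(X(t)),U(t)\big)\qquad\text{for all } t\ge0 .$$

**Proof:** Fix a symbol $u$ and a vertex $s\in\{0,1\}^n$. The box $\Gamma^{-1}(s)$ is connected. On this box, each coordinate of the next state is a continuous function of the current state, and it avoids $G$ by Theorem 1. It is therefore low throughout the box or high throughout the box. These $n$ bits define $\delta(s,u)$. ∎

*Remark 1.* (The gates.) The gate descriptions in Theorems 1 and 2 of Frasconi et al. can be read from the two middle inequalities of (7), which hold for every input. Suppose that no input lies in $G$, and again let $z_k$ be largest.

- If $\Gamma(x)=c$, then $z_k<\rho$, so $N(z)<\rho N(\mathbf 1)$. By the leftmost inequalities of (5), an RBF unit is then high and a state neuron is low.
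- If $\Gamma(x)\ne c$, then $z_k>1-\rho$, so $N(z)>(1-\rho)N(e_k)$. By the rightmost inequalities of (5), an RBF unit is then low and a state neuron is high.

Thus an RBF unit computes the minterm of its center, and a state neuron, whose center is $0$, computes OR. Hence $\delta$ is the sum of products given by the wiring.

*Remark 2.* (Other neurons and wirings.) The chain (7) applies to any neuron centered at a vertex for which $y\in G$ implies (6), where $N$ is any norm that is increasing on nonnegative vectors. The activation function must take values in $[0,1]$, but it need not be monotone or continuous. Theorem 1 holds with the same proof for any wiring of such neurons and any order of updates. It also holds for noisy symbols, provided that their coordinates lie in $[0,1]\setminus G$.

*Remark 3.* (Unequal thresholds.) Frasconi et al. state the width constraint only for symmetric thresholds, but the argument also handles $G=[\rho^-,\rho^+]\subset(0,1)$. Let $[a_j,b_j]$ be $G$ if $c_j=0$, and $[1-\rho^+,1-\rho^-]$ if $c_j=1$. In place of (6), require that $y\in G$ imply
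$$N(a)\le N(z)\le b_kN(e_k)\qquad\text{for all }k.$$
For a state neuron this follows from their constraint (8) with general thresholds, as in the second row of (5). For an RBF unit it follows from
$$\frac{N(a)}{\sqrt{\ln(1/\rho^+)}}\le\sigma\le\frac{\min_k b_k}{\sqrt{\ln(1/\rho^-)}},$$
which reduces to (3) in the symmetric case. Choose $k$ to maximize $z_k/a_k$. Then $z_ke_k\le z\le (z_k/a_k)\,a$, and so
$$a_k\le a_k\frac{N(z)}{N(a)}\le z_k\le\frac{N(z)}{N(e_k)}\le b_k .$$
Hence $x_k\in G$, and Theorem 1 follows as before.

## 5. Conclusions

The constraints on the Gaussian widths and on the sigmoidal weights of an R²BF network express one condition, (6), in two different norms. Under this condition, the chain (7) traces any intermediate output back to an intermediate input. This proves the invariance theorem on the whole admissible domain, including its boundary, for both the fully connected and the single-feedback architectures. The automaton then exists by continuity, and boolean logic is needed only to write down its next-state function.

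## Notes

1. Frasconi et al. (1996) write the thresholds as $\rho^-$ and $\rho^+$. From their Remark 3 onward they assume $\rho^-=\rho$ and $\rho^+=1-\rho$ (see their Note 6), so this is the setting of their Theorem 3. If $\rho>1/2$, then $\mathcal D=[0,1]^n$ and there is nothing to prove. Their state vector $X_2(t)$ is called $X(t)$ here, and time is indexed as in their equation (4).
2. Positive fan-in is implicit in the original statement. A state neuron with no inputs and bias $f^{-1}(\rho)$ would satisfy (4) and yet output $\rho\in G$.
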